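\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tilc}{\tilde{c}}
\newcommand{\tilv}{\tilde{v}}
\newcommand{\bart}{\bar{t}}
\newcommand{\barx}{\bar{x}}
\newcommand{\cmin}{c_{\min}}
\DeclareMathOperator{\conv}{conv}

\title{A note on the termination of the bisection method in deterministic gradient sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deterministic gradient sampling needs a subroutine that supplies a new subgradient whenever a search direction is unacceptable. Gebken proposed a bisection method for this task and proved that it terminates for all weakly lower semismooth functions. In this note, we give a simpler proof of his theorem, for the same algorithm and under the same assumptions. The proof rests on one strict inequality for the left endpoints of the bisection intervals and requires no auxiliary results.
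\end{abstract}

\section{Introduction}

Many methods for minimizing a locally Lipschitz function $f : \R^n \to \R$ obtain their search directions from the \emph{Goldstein $\varepsilon$-subdifferential} \cite{G1977}, which combines the \emph{Clarke subgradients} \cite{C1990} from a ball around the current iterate. An implementation has to work with finitely many of these subgradients. They can be drawn at random, as in \emph{gradient sampling} \cite{BLO2005}, or collected one at a time by a deterministic search along each direction that fails to decrease $f$ enough \cite{MY2012,GP2021}. In the second approach, one has to know that the search ends. Gebken \cite{G2024} showed that the bisection used in \cite{GP2021} can run forever, even for semismooth $f$. He repaired it by using different parameters for branching and for stopping, and his main theorem states that the repaired method terminates whenever $f$ is weakly lower semismooth.

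The purpose of this note is to simplify the proof of that theorem. The argument in \cite{G2024}, which is the only one we know of, follows the \emph{midpoints} of the bisection. These may lie on either side of their limit, but the assumption on $f$ is only useful on the left. So a four-part lemma first establishes that infinitely many midpoints lie on the left, and a second lemma estimates difference quotients along this subsequence. We follow the \emph{left endpoints} instead. The branching rule directly gives a strict inequality for all of them, and this inequality takes the place of both lemmas. From \cite{G2024} we keep the monotonicity of the values at the right endpoints and the idea of applying semismoothness at the limit point, against the search direction.

The general scheme of deriving a contradiction from semismoothness at the limit of nested intervals goes back at least to Mifflin \cite{M1977}. For variants of his line search, see \cite{MS2023,MS2026}. There, too, a strict inequality keeps one family of endpoints away from the limit (\cite{MS2023}, Lemma 3.2), but the branching rule is an Armijo test and the relevant assumption is weak \emph{upper} semismoothness. Kong and Lewis (\cite{KL2023}, Proposition 3.2) give a short termination proof in terms of endpoints for another bisection. It uses an oracle for directional derivatives, semismoothness on both sides of the limit and a case distinction. A further relative, pointed out in \cite{G2024}, is Procedure 4.1 in \cite{K2010}. All of these results concern algorithms different from the one considered here.

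The note is organized as follows: Section \ref{sec:setting} recalls the setting and the bisection method. Section \ref{sec:analysis} contains the proof. In Section \ref{sec:example}, an example shows what goes wrong when our inequality is not strict, and Section \ref{sec:conclusion} concludes.

\section{Computing new subgradients for nonsmooth functions} \label{sec:setting}

This section fixes the notation, which mostly agrees with \cite{G2024}. Throughout, $f : \R^n \to \R$ is locally Lipschitz, $\partial f$ is its Clarke subdifferential and $\| \cdot \|$ is the Euclidean norm.

\subsection{Deterministic gradient sampling}

Fix $x_0 \in \R^n$, $\varepsilon > 0$ and $c \in (0,1)$. Given a finite, nonempty subset $W$ of
\begin{align*}
    \partial_\varepsilon f(x_0) := \conv \Big( \bigcup_{\| y - x_0 \| \leq \varepsilon} \partial f(y) \Big),
\end{align*}
the methods in \cite{MY2012,GP2021} try the direction $\tilv$ for which $-\tilv$ is the shortest vector in $\conv(W)$. A direction $\tilv \neq 0$ is \emph{unacceptable} if a step of length $\varepsilon$ along it fails to lower $f$ by at least $c \varepsilon \| \tilv \|$, that is, if
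\begin{align} \label{eq:unacceptable}
    \cmin := \frac{f(x_0) - f(x_0 + \varepsilon \tilv / \| \tilv \|)}{\varepsilon \| \tilv \|} < c.
\end{align}
In this case, one looks for some $\xi' \in \partial_\varepsilon f(x_0)$ with
\begin{align} \label{eq:test}
    \langle \xi', \tilv \rangle > -c \| \tilv \|^2.
\end{align}
Such a $\xi'$ is new, because every $\xi \in \conv(W)$ satisfies $\langle \xi, \tilv \rangle \leq -\| \tilv \|^2$.

\subsection{The bisection method}

Choose a second parameter $\tilc \in (\cmin, c)$ and define the continuous function
\begin{align*}
    h : \R \to \R, \quad h(t) := f(x_0 + t \tilv) - f(x_0) + \tilc\, t \| \tilv \|^2.
\end{align*}
(In \cite{G2024} it is called $h_{\tilc}$.) The choice $\tilc > \cmin$ means that
\begin{align} \label{eq:start}
    h(0) = 0 < (\tilc - \cmin)\, \varepsilon \| \tilv \| = h( \varepsilon / \| \tilv \| ).
\end{align}
Algorithm \ref{algo:bisection} restates Algorithm 2 of \cite{G2024}. Nothing is assumed about which subgradient is returned in step 2.

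\begin{algorithm}[ht]
    \caption{Gebken's bisection method}
    \label{algo:bisection}
    \begin{algorithmic}[1]
        \Require $x_0 \in \R^n$, $\varepsilon > 0$, $c \in (0,1)$, $\tilv \in \R^n \setminus \{0\}$ satisfying \eqref{eq:unacceptable}, and $\tilc \in (\cmin,c)$.
        \State Start with $j = 1$ and $[a_1,b_1] = [0, \varepsilon / \| \tilv \|]$.
        \State Let $t_j = (a_j + b_j)/2$ and evaluate any $\xi' \in \partial f(x_0 + t_j \tilv)$.
        \State If $\xi'$ satisfies \eqref{eq:test}, stop. Otherwise $\xi'$ is \emph{rejected}.
        \State Let $[a_{j+1},b_{j+1}]$ be $[t_j,b_j]$ if $h(t_j) < h(b_j)$, and $[a_j,t_j]$ if not.
        \State Increase $j$ by one and return to step 2.
    \end{algorithmic}
\end{algorithm}

\section{Simplified analysis of the bisection method} \label{sec:analysis}

In this section, we first state the assumption on $f$ and explain what is needed to apply it. We then prove the theorem.

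\subsection{Idea of the proof}

As in \cite{G2024} (see also \cite{M1977,LO2013}), the locally Lipschitz function $f$ is called \emph{weakly lower semismooth} if
\begin{align} \label{eq:wls}
    \limsup_{j \to \infty} \ \langle \xi_j, v \rangle \leq \liminf_{s \searrow 0} \frac{f(x + s v) - f(x)}{s}
\end{align}
whenever $x, v \in \R^n$, $0 < s_j \searrow 0$ and $\xi_j \in \partial f(x + s_j v)$. Taking the limit inferior only along $(s_j)_j$ can only enlarge the right-hand side. Also, each pair $(s_j,\xi_j)$ may be repeated finitely often, as this does not affect the left-hand side.

We want to use \eqref{eq:wls} at the limit $\bart$ of the bisection, looking to the left. For this we need points converging to $\bart$ that lie strictly to its left, carry a rejected subgradient, and give a bound on the difference quotient. For the left endpoints, all three properties come from the single inequality $h(a_j) < h(\bart)$.

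\subsection{Proof of termination}

The following result is Theorem 1 in \cite{G2024}.

\begin{theorem} \label{thm:main}
    If $f$ is weakly lower semismooth, then Algorithm \ref{algo:bisection} stops after finitely many iterations.
\end{theorem}

\begin{proof}
    Suppose it does not. Then the nested intervals shrink to a point $\bart$, so $a_j \nearrow \bart$ and $b_j \searrow \bart$. Step 4 gives $h(b_{j+1}) = \max\{ h(b_j), h(t_j) \}$, so the values $h(b_j)$ are nondecreasing, with limit $h(\bart)$ by continuity. Every left endpoint has a smaller value than some right endpoint: for $a_1$ this is \eqref{eq:start}, and $t_j$ becomes a left endpoint only if $h(t_j) < h(b_j)$. Hence
    \begin{align} \label{eq:key}
        h(a_j) < h(\bart) \quad \forall j \in \N.
    \end{align}
    In particular, $s_j := \bart - a_j > 0$. Let $\barx := x_0 + \bart \tilv$. Since $a_j \to \bart > a_1$, for all large $j$ the point $a_j$ is an earlier midpoint, at which some $\xi_j \in \partial f(x_0 + a_j \tilv) = \partial f(\barx - s_j \tilv)$ was rejected. Using this rejection, then \eqref{eq:wls} with $x = \barx$ and $v = -\tilv$, and finally \eqref{eq:key}, we get
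    \begin{align*}
        c \| \tilv \|^2
        \leq \limsup_{j \to \infty} \ \langle \xi_j, -\tilv \rangle
        &\leq \liminf_{j \to \infty} \frac{f(\barx - s_j \tilv) - f(\barx)}{s_j} \\
        &= \tilc \| \tilv \|^2 + \liminf_{j \to \infty} \frac{h(a_j) - h(\bart)}{s_j}
        \leq \tilc \| \tilv \|^2.
    \end{align*}
    As $\tilv \neq 0$, this contradicts $\tilc < c$.
\end{proof}

For midpoints to the left of $\bart$, the counterpart of \eqref{eq:key} appears in the proof of Lemma 2 in \cite{G2024}, after Lemma 1 has shown that there are infinitely many of them. The simplification comes from proving the inequality first, and for all left endpoints including $a_1$. The position of the points then follows from the inequality. This removes the induction in Lemma 1(iii), the separate proof by contradiction in Lemma 1(iv) with its treatment of the case $t_j = \bart$, and the extraction of a subsequence in Lemma 2.

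\section{Example} \label{sec:example}

The proof uses each of the conditions $\cmin < \tilc$ and $\tilc < c$ exactly once. By Example 1 in \cite{G2024}, the theorem fails for $\tilc = c$. In this section, we show that it also fails for $\tilc = \cmin$, where \eqref{eq:key} need not be strict. The example is not needed for the proof of Theorem \ref{thm:main}.

\begin{example}
    Let $f : \R \to \R$ vanish outside $(0,1)$, and for $p \in \{ 1/2, 1/4, 1/8, \dots \}$ let
    \begin{align*}
        f(x) := \max \{ p - x, \ p (x - 2p) \} \quad \forall x \in [p,2p].
    \end{align*}
    On $[p,2p]$, the function starts at $0$, falls with slope $-1$ and returns to $0$ with slope $p$. Thus $f$ is Lipschitz, $|f(x)| \leq x^2$, $-1 \in \partial f(p)$, and $\partial f(x) \subseteq [-1,x]$ for $x > 0$.

    This function is weakly lower semismooth. If $x \neq 0$ or $v \leq 0$, then $f$ is affine between $x$ and $x + sv$ for small $s > 0$, and \eqref{eq:wls} holds with equality. If $x = 0$ and $v > 0$, then the right-hand side of \eqref{eq:wls} is $0$, while $\xi_j v \leq s_j v^2 \to 0$.

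    Now take $x_0 = 0$, $\varepsilon = 1$, $\tilv = 1$ and $c = 1/2$, so that $\cmin = 0$. Let step 2 always return the smallest subgradient.
    \begin{enumerate}
        \item[(a)] For the admissible value $\tilc = 1/4$, the subgradient $-1$ at $t_1 = 1/2$ is rejected. Since $h(1/2) = 1/8 < 1/4 = h(1)$, the next midpoint is $t_2 = 3/4$. There $\xi' = 1/2$, and the algorithm stops.
        \item[(b)] For the excluded value $\tilc = \cmin = 0$, we have $h = f$. Every comparison in step 4 is a tie, so $a_j = 0$ and $t_j = 2^{-j}$ for all $j \in \N$. The subgradient $-1$ is returned and rejected in every iteration, and the algorithm never stops. Here $a_j = \bart = 0$, so \eqref{eq:key} has become an equality and no subgradient is ever evaluated to the left of $\bart$.
    \end{enumerate}
\end{example}

\section{Conclusion and future work} \label{sec:conclusion}

We derived the termination theorem of \cite{G2024} from the inequality $h(a_j) < h(\bart)$ and one application of the definition of weak lower semismoothness. The choice of $t_j$ as the midpoint only served to make the intervals shrink, so the same proof covers any choice of $t_j \in (a_j,b_j)$ that ensures $b_j - a_j \to 0$, such as safeguarded interpolation.

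Like the original proof, ours gives no bound on the number of iterations. Kong and Lewis \cite{KL2023} bound this number for their bisection in terms of a measure of nonconvexity. It would be interesting to know which assumptions on $f$ lead to a comparable bound for Algorithm \ref{algo:bisection}.

\end{document}
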